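# Gauss-Seidel Algorithms for Asymmetric Traffic Equilibria: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much asymmetry can be tolerated by algorithms that update one of $n$ commodities at a time. The setting is a variational inequality over a product of compact convex sets. Its cost mapping is the gradient of a function that is strongly convex in a seminorm, plus a monotone term with Lipschitz constant $\tan\theta$ in that seminorm.

For the block projection method with relaxation parameter $\omega\in(0,2)$, cyclic order can fail when $\theta$ is of order $1/n$. If the block with the largest gap is chosen instead, and the conditioning is fixed, the critical angle for global convergence is asymptotically exactly $\frac{\pi}{2}\ln(2/\omega)/\ln n$. For unit steps this is $\pi/(2\log_2 n)$.

In random order the same angle is asymptotically sufficient with no assumption on the conditioning, and every $\theta<\pi/2$ is covered by steps of order $n^{-2\theta/\pi}$. Under an error bound and blockwise strong monotonicity, a logarithmic bound also holds for partial linearization methods with line searches on the variational inequality, in both orders.

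**Keywords:** *Transportation, Variational Inequalities, Gauss-Seidel Methods, Partial Linearization*

## 1 Introduction

The feasible set of a traffic assignment problem is a Cartesian product over commodities, and many algorithms equilibrate one commodity at a time. With symmetric travel costs every such step decreases an objective function. Convergence then depends very little on the order of the commodities, and step lengths need only reflect the commodity being updated. With asymmetric costs there is no such objective.

Patriksson [15] describes these algorithms, for both kinds of costs, as partial linearization methods. He suggests choosing the commodity with the largest gap. He closes by asking for a convergence analysis of methods that perform line searches on the variational inequality itself, as is done in the symmetric case. We show that the two questions are linked: the order of the commodities determines how much of the symmetric theory survives.

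We measure asymmetry by an angle $\theta$, and first consider the block projection method with relaxation parameter $\omega$. For affine mappings with symmetric positive definite diagonal blocks, and $\omega=1$, this method includes exact Gauss-Seidel. Under Assumptions A and B of Section 2, which allow nonlinear costs and arbitrary compact convex blocks, we prove the following.

1. In *largest gap* order, with $\omega$ and the conditioning fixed, the critical angle is $(1+o(1))\frac{\pi}{2}\ln(2/\omega)/\ln n$ (Theorem 5.2). Cyclic order can fail at an angle of order $1/n$ (Theorem 5.1).
2. In *random* order the method converges almost surely if $\omega<2k(\theta)n^{-2\theta/\pi}$, where $k(\theta)>0$ is explicit and tends to one as $\theta\to0$ (Theorem 4.1). Neither uniqueness of the solution nor an error bound is needed.
3. In both orders, methods with line searches on the variational inequality converge linearly if $\theta\le c_0/\ln(2n\chi)$ (Theorem 4.3). Here $\chi$ is an error bound constant, and $c_0$ depends on the quality of the directions and on a blockwise strong monotonicity modulus. This covers nonlinear Gauss-Seidel and truncated subproblems.

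The classical convergence results for asymmetric relaxation methods rest on contraction conditions (Dafermos [3], Pang [14]). These ask for weak coupling between blocks, which is not available when commodities share arcs. For linear systems, nearly symmetric matrices were considered by Ostrowski [13], and Frommer and Szyld [5] analyze random and greedy orders for Hermitian positive definite matrices and for H-matrices.

The projection method of Bertsekas and Gafni [1] and the random sweeping scheme of Combettes and Pesquet [2] apply to all strongly monotone Lipschitz arc costs. Their step lengths are governed by the whole mapping, which corresponds to $\omega=O(1/n)$ when $n$ commodities share the network. The block methods of [4, 17] cover all monotone Lipschitz problems, by adding extrapolation and using Lipschitz constants that involve the coupling between blocks. Our concern is the unmodified algorithms.

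Line searches on the variational inequality were analyzed for unconstrained equations by Hammond and Magnanti [7], and used by Harker [8]. For the Frank-Wolfe direction with predetermined steps, convergence was recently proved by Hough [11], and rates on polytopes by Harks [9].

Our proof uses no merit function that decreases at each step. It compares the work done by the cost mapping along the iterates with the work along chords spanning $r$ iterations, for all $r$ at once. Combining time-shifted inequalities with positive weights, and checking the result in the frequency domain, is the multiplier idea of Zames and Falb [18]. We take the weights from a fractional power.

Section 2 states the model. Section 3 gives the basic estimate, from which Section 4 derives the convergence theorems. Section 5 constructs cycles and identifies the critical angle. Section 6 applies the results to traffic networks, and Section 7 lists open questions.

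## 2 The model and its asymmetry

Let $X=X_1\times\dots\times X_n$, where each $X_i$ is a nonempty compact convex subset of a Euclidean space, and let $F=(F_1,\dots,F_n)$ be continuous on $X$. The problem is

**[VIP]** find $x^*\in X$ such that $F(x^*)^{\mathrm T}(x-x^*)\ge0$ for all $x\in X$.

Write $\|u\|_S^2=u^{\mathrm T}Su$. Let $S$ be symmetric positive semidefinite, let $B=\operatorname{diag}(B_1,\dots,B_n)$ be symmetric positive definite, and let $0<\theta<\pi/2$. The following assumptions hold throughout.

**Assumption A** *$F=\nabla T+R$, where $T$ is continuously differentiable, $R$ is monotone, and for all $x,y\in X$ and all vectors $u$,*

$$T(y)\ge T(x)+\nabla T(x)^{\mathrm T}(y-x)+\tfrac12\|y-x\|_S^2,$$

$$\big|[R(y)-R(x)]^{\mathrm T}u\big|\le\tan\theta\,\|y-x\|_S\|u\|_S .$$

**Assumption B** *$[F(y)-F(x)]^{\mathrm T}(y-x)\le\|y-x\|_B^2$ whenever $x,y\in X$ differ in one block only.*

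For an affine mapping one may take $S$ and $R$ from the symmetric and skew parts of its matrix. Assumption A then says that the numerical range lies in the sector $|\arg z|\le\theta$. No diagonal dominance is assumed.

Assumption A gives $[F(y)-F(x)]^{\mathrm T}(y-x)\ge\|y-x\|_S^2$. Hence $\|a\|_S\le\|a\|_B$ for every feasible step $a$ within one block. A solution $x^*$ exists by compactness. We fix one and put

$$e(x)=F(x)^{\mathrm T}(x-x^*)\ \ge\ \|x-x^*\|_S^2. \tag{2.1}$$

For $0<\omega<2$, the gap of block $i$ and the total gap are

$$G_i(x)=\max_{z\in X_i}\Big\{F_i(x)^{\mathrm T}(x_i-z)-\frac1{2\omega}\|z-x_i\|_{B_i}^2\Big\},\qquad G=\sum_{i=1}^nG_i. \tag{2.2}$$

This is Fukushima's gap function [6], a member of the class in [15, Section 5.3]. It is continuous and nonnegative, and it vanishes exactly at the solutions.

Some of our results use an *error bound*: for a constant $\chi\ge1$,

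$$e(x)\le\chi G(x),\qquad x\in X. \tag{2.3}$$

**Lemma 2.1** *If $S\succeq\mu B$ with $0<\mu\le1$, then (2.3) holds with $\chi=3/(\omega\mu)$.*

**Proof** In (2.2) take $z=x+s(x^*-x)$ with $s=\omega\mu/2$. Since $\mu\|x-x^*\|_B^2\le e(x)$, we get $G(x)\ge s\big(1-\frac{s}{2\omega\mu}\big)e(x)=\frac38\omega\mu\, e(x)$. □

The following constants depend on $\theta$ only:

$$\beta=\frac{2\theta}{\pi},\quad \tau=\tan\theta,\quad \gamma=\frac{2^\beta}{\cos\theta}+\tau,\quad \lambda=\frac{6+2\tau}{\beta},\quad \kappa=\frac{1-\beta}{1+\beta}\,\lambda^{-\beta}.$$

Both $\gamma$ and $\kappa$ tend to one as $\theta\to0$. Note also that $2+\tau\le\lambda/2$.

## 3 A basic estimate for Gauss-Seidel type algorithms

### 3.1 Orders of iteration

We consider sequences $x^0,x^1,\dots$ in $X$ for which the step $a^l=x^{l+1}-x^l$ changes only the block $i_l$. Two orders are studied.

- *Random order:* $i_l$ is uniform on $\{1,\dots,n\}$ and independent of the past.
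- *Largest gap order:* $i_l$ is any maximizer of $G_i(x^l)$.

Expectations may be ignored for a deterministic algorithm. Put

$$g_l=\mathbb E\,G_{i_l}(x^l),\qquad \Delta_L=\sum_{l=0}^{L-1}\Big(g_l+\frac1{2\omega}\mathbb E\|a^l\|_B^2\Big).$$

Both orders satisfy

$$\mathbb E\,G(x^l)\le n g_l,\qquad\quad \mathbb E\,G_{i_j}(x^l)\le g_l\quad\text{for all }j\ge l. \tag{3.1}$$

The second inequality says that the blocks chosen later are, on average, no further from equilibrium at present than the block chosen now. Cyclic order lacks this property.

The change in objective value is replaced by the work along a segment,

$$W(x,y)=\int_0^1F(x+s(y-x))^{\mathrm T}(y-x)\,ds .$$

We also use its trapezoidal counterpart

$$V(x,y)=T(y)-T(x)+\tfrac12[R(x)+R(y)]^{\mathrm T}(y-x)=-V(y,x).$$

Assumption A gives

$$F(x)^{\mathrm T}(y-x)+\tfrac12\|y-x\|_S^2\ \le\ V(x,y)\ \le\ W(x,y)+\tfrac\tau2\|y-x\|_S^2. \tag{3.2}$$

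For the second inequality, the integral of $R$ along the segment is at least $R(x)^{\mathrm T}(y-x)$ by monotonicity. Therefore $V-W\le\frac12[R(y)-R(x)]^{\mathrm T}(y-x)$.

### 3.2 Work along chords

Fix $L\ge1$. In this subsection the sequence is stopped at both ends: $x^l=x^0$ for $l<0$, and $x^l=x^L$ for $l>L$. For $r\ge1$ define the finite sums

$$w(r)=\sum_{l\in\mathbb Z}V(x^l,x^{l+r}),\qquad v(r)=\sum_{l\in\mathbb Z}\|x^{l+r}-x^l\|_S^2,\qquad \psi(r)=w(r)-\tfrac12v(r).$$

For fixed $L$ they are $O(r)$, uniformly over all sequences in $X$.

Define weights $\nu_r$, $r\ge2$, by

$$(1-z)^{1+\beta}=1-(1+\beta)z+\sum_{r\ge2}\nu_rz^r. \tag{3.3}$$

They are positive because $0<\beta<1$. Letting $z\to1$ in (3.3) and in its derivative gives $\sum_{r\ge2}\nu_r=\beta$ and $\sum_{r\ge2} r\nu_r=1+\beta$. Thus $p_r=r\nu_r/(1+\beta)$ is a probability distribution on $r\ge2$, with $\sum p_rz^{r-1}=1-(1-z)^\beta$.

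The tails of this distribution are the coefficients of $(1-z)^{\beta-1}$:

$$\sum_{r>N}p_r=\prod_{j=1}^{N-1}\Big(1-\frac\beta j\Big)\ge(1-\beta)N^{-\beta}. \tag{3.4}$$

Here we used $1-\beta/j\ge(1-1/j)^\beta$ for $j\ge2$.

The first lemma holds for any sequence in $X$. It is the source of the exponent $2\theta/\pi$.

**Lemma 3.1**

$$\sum_{r\ge2}p_r\frac{\psi(r)}r\ \le\ \sum_{l=0}^{L-1}\Big\{W(x^l,x^{l+1})+\frac{\gamma-1}2\|a^l\|_S^2\Big\}.$$

**Proof** Put $u^l=S^{1/2}a^l$. By Assumption A we may write $R(x^{l+1})-R(x^l)=S^{1/2}y^l$ with $y^l$ in the range of $S$, and then

$$\|y^l+\dots+y^{l+r-1}\|\le\tau\|u^l+\dots+u^{l+r-1}\|\quad\text{for all } l,r. \tag{3.5}$$

The terms involving $T$ cancel in $w(r)-rw(1)$. Collecting the coefficient of each $a^l$ gives

$$
\begin{aligned}
w(r)-rw(1)&=\frac12\sum_l(a^l)^{\mathrm T}\Big[\sum_{j=l-r+1}^{l+r}R(x^j)-rR(x^l)-rR(x^{l+1})\Big]\\
&=\frac12\sum_l\sum_{j=1}^{r-1}(r-j)\,(u^l)^{\mathrm T}(y^{l+j}-y^{l-j}).
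\end{aligned}
$$

Let $\hat u(\xi)=\sum_l u^le^{-\mathrm il\xi}$, and define $\hat y$ likewise. Write $\rho=|1-e^{\mathrm i\xi}|$, and let $\langle\cdot\rangle$ denote the mean over $\xi\in[-\pi,\pi]$. Since $\sum_{j=1}^{r-1}(r-j)\sin j\xi=(r\sin\xi-\sin r\xi)/\rho^2$, Parseval's identity yields

$$|w(r)-rw(1)|\le\Big\langle\frac{|r\sin\xi-\sin r\xi|}{\rho^2}\|\hat u\|\|\hat y\|\Big\rangle,\qquad \frac{v(r)}2=\Big\langle\frac{1-\cos r\xi}{\rho^2}\|\hat u\|^2\Big\rangle. \tag{3.6}$$

Introduce the additional weight $\nu_1=(1+\beta)(2^\beta/\cos\theta-1)>0$, and set

$$K(\xi)=\sum_{r\ge2}\nu_r|r\sin\xi-\sin r\xi|,\qquad H(\xi)=\sum_{r\ge1}\nu_r(1-\cos r\xi).$$

We claim that $\tau K\le H$. Both functions are even, so let $0<\xi\le\pi$. Then $r\sin\xi\ge\sin r\xi$. Moreover,

$$(1-e^{\mathrm i\xi})^{1+\beta}=\rho^{1+\beta}e^{-\mathrm i\phi},\qquad \phi=\frac\pi2+\theta-\frac{(1+\beta)\xi}2 .$$

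The imaginary and real parts of (3.3) give

$$K=\rho^{1+\beta}\sin\phi,\qquad H=\frac{(1+\beta)2^\beta}{\cos\theta}\,\frac{\rho^2}2-\rho^{1+\beta}\cos\phi .$$

Consequently

$$H\cos\theta-K\sin\theta=(1+\beta)2^\beta\frac{\rho^2}2-\rho^{1+\beta}\sin\frac{(1+\beta)\xi}2 .$$

By concavity of the sine on $[0,\pi]$, the last sine is at most $(1+\beta)\sin(\xi/2)=(1+\beta)\rho/2$. Since $\rho\le2$, the claim follows.

By (3.6), $\langle H\rho^{-2}\|\hat u\|^2\rangle=\frac12\sum_{r\ge1}\nu_rv(r)$. By (3.5), the same expression with $\hat y$ in place of $\hat u$ is at most $\tau^2$ times as large. The claim and the Cauchy-Schwarz inequality now give

$$\sum_{r\ge2}\nu_r[w(r)-rw(1)]\le\frac1\tau\big\langle H\rho^{-2}\|\hat u\|\|\hat y\|\big\rangle\le\frac12\sum_{r\ge1}\nu_rv(r).$$

After rearranging and dividing by $1+\beta$, this reads

$$\sum_{r\ge2}p_r\frac{\psi(r)}r\le w(1)+\frac12\Big(\frac{2^\beta}{\cos\theta}-1\Big)v(1).$$

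The second inequality in (3.2) completes the proof. □

We next bound $\psi(r)$ from below in two ways. The first bound is used for short chords and relies on the order of iteration.

**Lemma 3.2** *In random or largest gap order, $\ \mathbb E\,\psi(r)/r\ge-\Delta_L-rg_0/2$.*

**Proof** Let $0\le l<k\le L$, and suppose that block $i$ is selected $m_i\ge1$ times in iterations $l,\dots,k-1$. The point $x_i^l+(x_i^k-x_i^l)/m_i$ belongs to $X_i$. Using it in (2.2) gives

$$-F_i(x^l)^{\mathrm T}(x_i^k-x_i^l)\le m_iG_i(x^l)+\frac1{2\omega m_i}\|x_i^k-x_i^l\|_{B_i}^2 .$$

The difference $x_i^k-x_i^l$ is a sum of $m_i$ steps. Applying the Cauchy-Schwarz inequality and summing over the blocks, we obtain

$$-F(x^l)^{\mathrm T}(x^k-x^l)\le\sum_{j=l}^{k-1}\Big\{G_{i_j}(x^l)+\frac1{2\omega}\|a^j\|_B^2\Big\}. \tag{3.7}$$

By (3.2), $-\psi(r)\le-\sum_lF(x^l)^{\mathrm T}(x^{l+r}-x^l)$. Apply (3.7) to each window $[l,l+r]\cap[0,L]$, take expectations, and use (3.1).

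A window with $0\le l<L$ contributes gap terms of at most $rg_l$. The windows with $l<0$ together contribute at most $r(r-1)g_0/2$. Each step $a^j$ occurs in $r$ windows. The total is at most $r\Delta_L+r^2g_0/2$. □

The second bound is used for long chords.

**Lemma 3.3**

$$\frac{\psi(r)}r\ge-(2+\tau)\Big\{e(x^0)+e(x^L)+\frac1r\sum_{l=0}^{L-1}e(x^l)\Big\}.$$

**Proof** Let $U(x)=V(x^*,x)$. The first inequality in (3.2), applied in both directions, gives $0\le U\le e$. Direct expansion shows that

$$V(x,y)-U(y)+U(x)=\tfrac12[R(x)-R(x^*)]^{\mathrm T}(y-x^*)-\tfrac12[R(y)-R(x^*)]^{\mathrm T}(x-x^*).$$

The right side is at least $-\tau\|x-x^*\|_S\|y-x^*\|_S$. Hence, by (2.1),

$$V(x,y)-\tfrac12\|y-x\|_S^2\ge U(y)-U(x)-(1+\tau/2)[e(x)+e(y)].$$

Sum this with $(x,y)=(x^l,x^{l+r})$ over $-r<l<L$. The terms in $U$ add up to $r[U(x^L)-U(x^0)]\ge-re(x^0)$. The terms $e(x)+e(y)$ add up to at most $re(x^0)+re(x^L)+2\sum_{l=0}^{L-1}e(x^l)$. □

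### 3.3 The basic convergence property

Condition (3.8) below is the usual sufficient decrease condition, with the work $W$ in place of the change in objective value and with a correction that vanishes as $\theta\to0$. It concerns a single step within a single block.

**Theorem 3.1** *Consider random or largest gap order. Suppose that, for constants $\eta\ge0$, $M\ge1$ and $b\ge0$,*

$$-W(x^l,x^{l+1})-\frac{\gamma-1}2\|a^l\|_S^2\ge(1-\eta)\Big\{G_{i_l}(x^l)+\frac1{2\omega}\|a^l\|_B^2\Big\}\quad\text{for all }l, \tag{3.8}$$

$$\sum_{l=0}^{L-1}\mathbb E\,e(x^l)\le M(\Delta_L+b)\quad\text{for all }L. \tag{3.9}$$

*If $\varepsilon=\kappa M^{-\beta}-\eta>0$, then*

$$\varepsilon\Delta_\infty\le\tfrac12\big[\lambda Mg_0+\lambda e(x^0)+b\big]. \tag{3.10}$$

**Proof** Let $N=\lceil(2+\tau)M(1+\beta)/\beta\rceil$, so that $N\le\lambda M$, and let $q=\sum_{r>N}p_r$. By (3.4), $q/(1+\beta)\ge\kappa M^{-\beta}$.

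Lemma 3.1 and (3.8) give $(1-\eta)\Delta_L\le-\sum_rp_r\mathbb E\,\psi(r)/r$. We use Lemma 3.2 for $r\le N$, and Lemma 3.3 together with (3.9) for $r>N$. This yields

$$(1-\eta)\Delta_L\le(1-q)\Big(\Delta_L+\frac{Ng_0}2\Big)+q(2+\tau)\big[e(x^0)+\mathbb E\,e(x^L)\big]+\frac{q\beta}{1+\beta}(\Delta_L+b).$$

After collecting terms, the coefficient of $\Delta_L$ is $q/(1+\beta)-\eta\ge\varepsilon$. Therefore

$$\varepsilon\Delta_L\le\tfrac12\big[\lambda Mg_0+\lambda e(x^0)+\lambda\mathbb E\,e(x^L)+b\big].$$

Since $e$ is bounded on $X$, it follows that $\Delta_\infty<\infty$. Then (3.9) shows that $\mathbb E\,e(x^L)\to0$, and (3.10) follows. □

**Corollary 3.1** *Consider random or largest gap order. Suppose that (2.3) and (3.8) hold, and that $\varepsilon=\kappa(n\chi)^{-\beta}-\eta>0$. Put $C=\lambda n\chi/\varepsilon$. Then*

$$\mathbb E\,G(x^l)\le nC(1-1/C)^l\,G(x^0), \tag{3.11}$$

*and $\{x^l\}$ converges to a solution of [VIP], almost surely in the random case.*

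**Proof** By (2.3) and (3.1), condition (3.9) holds with $M=n\chi$ and $b=0$, and $e(x^0)\le Mg_0$. Thus (3.10) gives $\Delta_\infty\le Cg_0$.

Apply the same bound from iteration $l$ onwards, conditionally on the past. The tails $D_l=\Delta_\infty-\Delta_l$ then satisfy $D_l\le Cg_l\le C(D_l-D_{l+1})$. Hence $D_l\le(1-1/C)^lCg_0$, which gives (3.11).

Since $\mathbb E\|a^l\|_B^2\le2\omega D_l$, the steps are almost surely summable. The limit has zero gap by (3.11). □

## 4 Global convergence

### 4.1 The block projection method

The simplest partial linearization method uses a quadratic approximation for the selected block $i=i_l$:

**[GS-P]** $\qquad\displaystyle x_i^{l+1}=\arg\min_{z\in X_i}\Big\{F_i(x^l)^{\mathrm T}(z-x_i^l)+\frac1{2\omega}\|z-x_i^l\|_{B_i}^2\Big\}.$

If $F$ is affine with symmetric diagonal blocks $B_i$, this is projected block SOR, and for $\omega=1$ it is exact Gauss-Seidel.

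**Lemma 4.1** *The steps of [GS-P] satisfy (3.8) with $\eta=\omega\gamma/2$.*

**Proof** Write $x=x^l$, $a=a^l$, $i=i_l$ and $\delta=-F(x)^{\mathrm T}a$. By (2.2), $\delta=G_i(x)+\|a\|_B^2/(2\omega)$. The optimality condition of the subproblem is

$$[\omega F_i(x)+B_ia_i]^{\mathrm T}(z-x_i-a_i)\ge0,\qquad z\in X_i. \tag{4.1}$$

Taking $z=x_i$ gives $\|a\|_B^2\le\omega\delta$. Assumption B gives $-W(x,x+a)\ge\delta-\frac12\|a\|_B^2$. Since $\|a\|_S\le\|a\|_B$, the left side of (3.8) is at least $\delta-\frac\gamma2\|a\|_B^2\ge(1-\omega\gamma/2)\delta$. □

In random order no error bound is required.

**Theorem 4.1** *Let [GS-P] be run in random order, and suppose that $\varepsilon=\kappa n^{-\beta}-\omega\gamma/2>0$, that is,*

$$\omega<\frac{2\kappa}{\gamma}\,n^{-2\theta/\pi}. \tag{4.2}$$

*Then, from any $x^0\in X$, the iterates converge almost surely to a solution of [VIP], and*

$$\sum_{l=0}^\infty\mathbb E\,G(x^l)\le\frac{\lambda n}\varepsilon\Big\{G(x^0)+\frac1{2\omega}\|x^0-x^*\|_B^2\Big\}. \tag{4.3}$$

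**Proof** Let $\delta_l=-F(x^l)^{\mathrm T}a^l\ge0$, so that $\Delta_L=\sum_{l<L}\mathbb E\,\delta_l$. Taking $z=x_i^*$ in (4.1) gives

$$\|x^{l+1}-x^*\|_B^2\le\|x^l-x^*\|_B^2-2\omega F_{i_l}(x^l)^{\mathrm T}(x_{i_l}^l-x_{i_l}^*)+2\omega\delta_l .$$

Let $\mathbb E_l$ denote expectation given the history before $i_l$ is drawn. Then

$$\mathbb E_l\|x^{l+1}-x^*\|_B^2\le\|x^l-x^*\|_B^2-\frac{2\omega}ne(x^l)+2\omega\,\mathbb E_l\delta_l. \tag{4.4}$$

Summation gives (3.9) with $M=n$ and $b=\|x^0-x^*\|_B^2/(2\omega)$. Moreover, $ng_l=\mathbb E\,G(x^l)$, and $e(x^0)\le G(x^0)+b$ by (2.2). Theorem 3.1 therefore gives $\varepsilon\Delta_\infty\le\lambda[G(x^0)+b]$, which proves (4.3).

Convergence of the iterates follows by the stochastic Fejér argument of [2]. We use the Robbins-Siegmund theorem [16]: a nonnegative adapted sequence with $\mathbb E_lY_{l+1}\le Y_l+\zeta_l$ converges almost surely if the adapted terms $\zeta_l\ge0$ are almost surely summable.

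Since $\Delta_\infty<\infty$, this theorem applies to (4.4), which is valid for every solution $x^*$. Almost surely, $\|x^l-x^*\|_B$ thus converges for all $x^*$ in a countable dense subset of the solution set, and hence for all solutions. By (4.3), $G(x^l)\to0$ almost surely, so any accumulation point is a solution. The distance to that point converges, and its limit must be zero. □

As $\theta\to0$, condition (4.2) becomes the condition $\omega<2$ of the symmetric case. For every $\theta<\pi/2$ the exponent $2\theta/\pi$ is less than one.

With an error bound, both orders are covered and the rate is linear.

**Theorem 4.2** *Let [GS-P] be run in random or largest gap order. Suppose that (2.3) holds and that*

$$\omega<\frac{2\kappa}{\gamma}\,(n\chi)^{-2\theta/\pi}. \tag{4.5}$$

*Then the conclusions of Corollary 3.1 hold from any starting point, with $\eta=\omega\gamma/2$.*

**Proof** Combine Lemma 4.1 and Corollary 3.1. □

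### 4.2 Line searches on the variational inequality

In this subsection $\omega=1$. At $x=x^l$, with $i=i_l$, choose a direction $d$ within block $i$ such that $x+d\in X$ and

$$-F(x)^{\mathrm T}d\ge\sigma\max\{G_i(x),\|d\|_B^2\}, \tag{4.6}$$

where $\sigma\in(0,1]$ is fixed. Then set $x^{l+1}=x+\alpha d$, where $\alpha$ solves the variational inequality restricted to the segment:

**[LS]** find $\alpha\in[0,1]$ such that $(\alpha'-\alpha)\,F(x+\alpha d)^{\mathrm T}d\ge0$ for all $\alpha'\in[0,1]$.

**Theorem 4.3** *Suppose that (2.3) holds, and that for some $m>0$ we have $[F(y)-F(x)]^{\mathrm T}(y-x)\ge m\|y-x\|_B^2$ whenever $x,y\in X$ differ in one block only. There is a constant $c_0>0$, depending only on $\sigma$ and $m$, such that if*

$$\theta\le\frac{c_0}{\ln(2n\chi)},$$

*then every algorithm satisfying (4.6) and [LS], in random or largest gap order, converges globally and linearly in the sense of Corollary 3.1.*

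**Proof** The function $\alpha\mapsto W(x,x+\alpha d)$ is convex, with derivative $F(x+\alpha d)^{\mathrm T}d$. Thus [LS] minimizes it over $[0,1]$. Comparing with the step $\sigma$, and using Assumption B and (4.6), we obtain

$$-W(x,x^{l+1})\ge-\sigma F(x)^{\mathrm T}d-\tfrac12\sigma^2\|d\|_B^2\ge\tfrac12\sigma^2G_i(x).$$

Also $F(x^{l+1})^{\mathrm T}a^l\le0$, so blockwise strong monotonicity gives $-W(x,x^{l+1})\ge\frac m2\|a^l\|_B^2$. With $c=(2/\sigma^2+1/m)^{-1}$ it follows that

$$-W(x,x^{l+1})\ge c\,\{G_i(x)+\tfrac12\|a^l\|_B^2\}.$$

Hence (3.8) holds with $\eta=\gamma-c$, and Corollary 3.1 applies provided that $\gamma-c<\kappa(n\chi)^{-\beta}$.

Under the stated bound on $\theta$ we have $\theta\le c_0/\ln2$ and $(n\chi)^{-\beta}\ge e^{-2c_0/\pi}$. As $c_0\to0$, the two sides of the required inequality therefore tend to $1-c$ and $1$, uniformly in $n$ and $\chi$. □

Condition (4.6) holds for the Gauss-Seidel type partial linearization subproblem of [15]:

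**[GS-PL]** find $\bar x_i\in X_i$ such that $[\varphi_i(\bar x_i,x)+F_i(x)-\varphi_i(x_i,x)]^{\mathrm T}(z-\bar x_i)\ge0$ for all $z\in X_i$.

**Lemma 4.2** *Let $\varphi_i(\cdot,x)$ be strongly monotone with modulus $m_\varphi$ and Lipschitz continuous with constant $L_\varphi$, with respect to $\|\cdot\|_{B_i}$ and its dual norm. Then $d_i=\bar x_i-x_i$ satisfies (4.6) with $\sigma=\min\{m_\varphi,\,(1+L_\varphi^2/(2m_\varphi))^{-1}\}$.*

**Proof** Put $\delta=-F_i(x)^{\mathrm T}d_i$ and $h=\varphi_i(\bar x_i,x)-\varphi_i(x_i,x)$. The choice $z=x_i$ gives $\delta\ge h^{\mathrm T}d_i\ge m_\varphi\|d\|_B^2$. For any $z\in X_i$,

$$F_i(x)^{\mathrm T}(x_i-z)\le\delta+h^{\mathrm T}(z-\bar x_i)\le\delta+L_\varphi\|d\|_B\|z-x_i\|_{B_i}.$$

Hence $G_i(x)\le\delta+\frac12L_\varphi^2\|d\|_B^2\le(1+L_\varphi^2/(2m_\varphi))\,\delta$. □

The approximation $\varphi_i$ may vary with the iterate and need not be a gradient. If $F_i$ is Lipschitz continuous in its own block, one may let $\varphi_i(\cdot,x)$ be $F_i$ with the other blocks held fixed. Then $\alpha=1$ solves [LS], and the algorithm is exact nonlinear Gauss-Seidel. A subproblem may also be truncated as soon as (4.6) holds.

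## 5 The critical angle

We now construct cycles. The examples have scalar blocks, with

$$X=[-1,1]^n,\qquad B=I,\qquad F(x)=Ax,$$

where $A$ has unit diagonal. Assumption B holds, and [GS-P] with $\omega=1$ is exact Gauss-Seidel.

These are traffic problems. Give commodity $j$ a demand of 2 and two parallel arcs, with flows $1\pm x_j$ and costs $t_0\pm\frac12(Ax)_j$, where $t_0$ is a large constant.

**Theorem 5.1** *Let $n\ge2$ and $0<\omega<2$. In each of the following cases there is a problem of the above form, satisfying Assumption A with $S\succeq\frac12B$, on which [GS-P] has a cycle of length $2n$.*

*(a) The order is cyclic, and $\tan\theta\ge(4/\omega-2)\tan\frac{\pi}{2n}$.*

*(b) The order is by largest gap, and $\ \omega\, n^\beta\max\{\frac12,\,2-e^\beta\}\ge2$.*

*In case (b) no ties occur along the cycle.*

**Proof** Let $Z(x_1,\dots,x_n)=(-x_n,x_1,\dots,x_{n-1})$. This matrix is orthogonal, and $Z^n=-I$. Take

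$$A=\sum_{k=0}^{n-1}\alpha_kZ^{-k},\qquad\alpha_0=1,\qquad\sum_{k=0}^{n-1}\alpha_k=\frac2\omega. \tag{5.1}$$

The matrix $A$ is normal, with eigenvalues $\sum_k\alpha_k\zeta^k$, where $\zeta^n=-1$. Let $S$ be its symmetric part. The required assumptions hold if every eigenvalue has real part at least $\frac12$ and argument at most $\theta$ in absolute value.

At $x^0=-\frac12(1,\dots,1)$ we have

$$-2F_j(x^0)=\sum_{k\le n-j}\alpha_k-\sum_{k>n-j}\alpha_k. \tag{5.2}$$

In particular $F_1(x^0)=-1/\omega$. Updating block 1 moves it from $-\frac12$ to $\frac12$, which produces $Zx^0$. The signed permutation $Z$ commutes with $A$ and preserves $X$. Hence cyclic order generates $x^l=Z^lx^0$, which has period $2n$.

If every $\alpha_k$ is positive, (5.2) also gives $|F_j(x^0)|<1/\omega$ for $j\ge2$. Then

$$G_j(x^0)\le\tfrac\omega2F_j(x^0)^2<\tfrac1{2\omega}=G_1(x^0).$$

In that case the largest gap order generates the same cycle, without ties.

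(a) Let $s=(4/\omega-2)\tan\frac\pi{2n}$, and put $\alpha_k=\frac12\big(\cos\frac{\pi k}n+s\sin\frac{\pi k}n\big)$ for $k\ge1$. Since $\sum_{k=0}^{n-1}e^{\mathrm i\pi k/n}=1+\mathrm i\cot\frac\pi{2n}$, condition (5.1) holds. Two eigenvalues are $\frac12+\frac n4(1\pm\mathrm is)$, and the others equal $\frac12$. They have the required properties because $s\le\tan\theta$.

(b) Let $Y$ have the beta distribution with parameters $(\beta,1-\beta)$. Its moments are the Taylor coefficients of $(1-\zeta)^{-\beta}$. For $\zeta^n=-1$ this gives

$$(1-\zeta)^{-\beta}=\mathbb E\frac1{1-Y\zeta}=\sum_{k=0}^{n-1}\zeta^k\,\mathbb E\frac{Y^k}{1+Y^n}. \tag{5.3}$$

The left side has argument at most $\beta\pi/2=\theta$ in absolute value. The middle expression has real part at least $\frac12$. Put

$$\alpha_k=\mathbb E\frac{Y^k}{1+Y^n}\Big/\mathbb E\frac1{1+Y^n}.$$

These numbers are positive, and $\alpha_0=1$. The denominator is at most one, so by (5.3) the eigenvalues have the required properties.

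It remains to adjust the sum of the $\alpha_k$. Let

$$P_n=\sum_{k=0}^{n-1}\mathbb E\,Y^k=\prod_{j=1}^{n-1}\Big(1+\frac\beta j\Big).$$

Then $P_n\ge n^\beta$ and $P_{2n}\le e^\beta P_n$. The bounds $1/(1+Y^n)\ge\frac12$ and $1/(1+Y^n)\ge1-Y^n$ give

$$\sum_k\alpha_k\ge\max\{\tfrac12P_n,\ 2P_n-P_{2n}\}\ge n^\beta\max\{\tfrac12,\ 2-e^\beta\}\ge\frac2\omega .$$

The sum is continuous in $\beta$, and it tends to $1<2/\omega$ as $\beta\to0$. Replacing $\beta$ by a suitable value in $(0,\beta]$ gives (5.1) without increasing the angle. □

For fixed $\omega$, Theorem 4.2 and Theorem 5.1(b) agree asymptotically, including the constant.

**Theorem 5.2** *Fix $0<\omega<2$ and $0<\mu\le\frac12$. Let $\theta_n$ be the supremum of the angles $\theta$ such that [GS-P] in largest gap order converges to a solution, from every starting point, for every problem with $n$ blocks that satisfies Assumptions A and B and $S\succeq\mu B$. Then*

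$$\lim_{n\to\infty}\theta_n\ln n=\frac\pi2\ln\frac2\omega .$$

*In particular, $\theta_n\sim\pi/(2\log_2n)$ for $\omega=1$. The limit is the same if only affine problems with scalar blocks are admitted.*

**Proof** The class of problems grows with $\theta$. For a fixed $s>0$, choose $\theta$ so that $\beta=s\ln(2/\omega)/\ln n$. Then $n^\beta=(2/\omega)^s$, and $\beta\to0$ as $n\to\infty$.

By Lemma 2.1 we may take $\chi=3/(\omega\mu)$. The right side of (4.5) then tends to $2(\omega/2)^s$, which exceeds $\omega$ if $s<1$. In that case Theorem 4.2 gives convergence for all large $n$.

The left side of the condition in Theorem 5.1(b) tends to $\omega(2/\omega)^s$, which exceeds 2 if $s>1$. In that case there is an affine problem with a cycle for all large $n$. □

The same calculation applied to (4.2) shows that, for any fixed $s<1$ and all large $n$, random order converges whenever $\theta\le s\,\frac\pi2\ln(2/\omega)/\ln n$. No lower bound on $S$ is needed for this.

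The logarithm in Theorem 4.3 cannot be removed either. For $\omega=1$ the algorithm in Theorem 5.1(b) is exact Gauss-Seidel. It satisfies (4.6) and [LS] with $\sigma=2/3$, and the problem has $m=1$ and $\chi=6$.

## 6 Application to asymmetric traffic equilibria

Let $X_i$ be the polytope of arc flows obtained by sending the demand of commodity $i$ along simple routes. The total flow is $f=\sum_ix_i$. If $t(f)$ is the vector of arc costs, Wardrop's conditions are [VIP] with $F_i(x)=t(f)$ for every $i$.

Suppose that $t$ satisfies Assumption A in the space of total arc flows, with a positive definite matrix $\Lambda$ in place of $S$. Then $F$ satisfies Assumption A with the same angle, and with $\|u\|_S=\|\sum_iu_i\|_\Lambda$. Thus $\theta$ is a property of the arc costs alone, and it does not grow with the number of commodities. The matrix $S$ is singular for $n\ge2$, reflecting the fact that commodity flows need not be unique.

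**Corollary 6.1** *Let $t$ be strongly monotone with modulus $m_t$ and Lipschitz continuous with constant $L_t>m_t$ on the feasible total flows. Put $\theta=\arccos(m_t/L_t)$ and $B_i=L_tI$. If $\omega$ satisfies (4.2), then on every network the commodity flows generated by [GS-P] in random order converge almost surely to a user equilibrium, and (4.3) holds.*

**Proof** Write $t(f)=m_tf+R_0(f)$. The first term is the gradient of $\frac12\|f\|_\Lambda^2$, where $\Lambda=m_tI$. The mapping $R_0$ is monotone, and expanding the square gives

$$\|R_0(f)-R_0(f')\|^2\le(L_t^2-m_t^2)\|f-f'\|^2 .$$

Hence Assumption A holds with $\tan\theta=\sqrt{L_t^2-m_t^2}/m_t$. Assumption B is immediate, and Theorem 4.1 applies. □

For all such costs the admissible step is thus of order $n^{-\beta}$ with $\beta<1$, rather than of order $1/n$. When the costs are separable apart from weak interactions, the separable part should be placed in $\nabla T$. The angle is then small, and unit steps are allowed up to a number of commodities that is exponential in $1/\theta$.

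The error bound needed in Theorems 4.2 and 4.3 always holds in this model. The equilibrium total flow $f^*$ is unique, and the solution set is the polytope $X^*=\{x\in X:\sum_ix_i=f^*\}$. By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So there is a $\mu\in(0,1]$ with

$$\mu\operatorname{dist}_B(x,X^*)^2\le\|f-f^*\|_\Lambda^2\le e(x),\qquad x\in X.$$

Since $e(x)=t(f)^{\mathrm T}(f-f^*)$ does not depend on the choice of $x^*$, the proof of Lemma 2.1 applies with the nearest solution. The resulting $\chi$ depends on the network and may be large. For small angles it affects the tolerated asymmetry only through its logarithm, and it does not enter Corollary 6.1.

## 7 Conclusions and further research

The order of the commodities is of minor importance for convergence in the symmetric model, but it is decisive in the asymmetric one. Under Assumptions A and B, unit steps in cyclic order can fail at an angle of order $1/n$. The largest gap rule, at fixed conditioning, tolerates asymptotically $\pi/(2\log_2n)$ and no more. Random order asymptotically tolerates at least as much, regardless of the conditioning. Under the additional hypotheses of Theorem 4.3, a logarithmic tolerance extends to partial linearization methods with line searches on the variational inequality.

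Three questions remain open here.

1. Our cycles are deterministic, and we have not shown that (4.2) is sharp for random order on constrained nonlinear problems.
2. For a fixed angle and fixed conditioning, the largest gap order converges for steps of order $n^{-\beta/(1-\beta)}$ and can cycle for steps of order $n^{-\beta}$. These exponents agree only to first order as $\theta\to0$.
3. A fresh random permutation in each sweep need not satisfy (3.1), so this order requires a further argument.
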